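# Limits of low-dimensional projections in network tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Cao showed that in a Gaussian network tomography model, one linear projection per link gives an estimator as efficient as maximum likelihood. They asked for a generalization to non-Gaussian models. This paper proves lower bounds for that problem, valid for all regular estimators whose influence function is a sum of functions of the projections. For links with smooth positive densities on the real line, none of them directly observed, we show that their phenomenon characterizes the Gaussian law. If even one link is non-Gaussian, then in a generic one-parameter submodel the efficiency of $K$ one-dimensional projections is bounded away from one, for each $K$. For Gaussian links, a finite design is efficient in all submodels exactly when it contains Chen and Cao's directions. We then study a single tail probability in delay tomography. For lognormal delays we find the exact exponent of the efficiency of any fixed number of one-dimensional projections. On the two-leaf tree, the efficiency can be $\varepsilon^{1/2+o(1)}$ for an event of probability $\varepsilon$. For rare congestion in a star network with Cauchy noise, constant efficiency requires exponentially many projections in the number of receivers.

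## 1. Introduction

Network tomography infers the internal behavior of a network from aggregate measurements, such as link delays from path delays, or traffic demands from link loads [3, 14]. Both problems lead to the model

$$\mathbf Y=A\mathbf X=\sum_{i=1}^I a_iX_i. \tag{1}$$

Here $A$ is a $J\times I$ matrix of zeros and ones with columns $a_i$, and the unobserved variables $X_i$, which we call links, are independent. Their distributions are to be estimated from independent copies of $\mathbf Y$.

The likelihood of (1) is expensive to compute, so many methods use only low-dimensional marginals of $\mathbf Y$. Liang and Yu [11] use all pairs of coordinates. Chen, Cao and Bu [5] match characteristic functions on low-dimensional subspaces. Chen and Cao [4] go down to one-dimensional projections $\beta_k^T\mathbf Y$. For centered Gaussian links with unknown variances, they prove that the $I$ directions

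$$\beta_i\propto\Sigma^{-1}a_i,\qquad \Sigma=\operatorname{cov}(\mathbf Y), \tag{2}$$

give an efficient estimator. This *correlation rule* also does well in their non-Gaussian simulations, and they leave the optimal non-Gaussian design as an open problem. Conditions for full efficiency of composite likelihoods are studied in [9], and a sharp count of projections for identifying mixtures of product measures is given in [13]. We know of no earlier bound on the efficiency of all designs of a given size in model (1).

This paper makes two contributions. The first is a converse to the theorem of Chen and Cao. Among links with smooth positive densities, only Gaussian links have efficient finite designs in generic submodels, and a finite design serving all submodels must contain (2) (Theorem 3.1). For nonnegative delays whose laws locally dominate Lebesgue measure on $(0,\infty)$, an explicit submodel has no efficient finite design (Theorem 4.1). This covers the delay models simulated in [4].

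The second contribution is to show that the loss can be nearly total, even with only one unknown parameter. We find its exact exponent for tail probabilities of lognormal delays (Theorem 4.2). With Cauchy noise, we prove an exponential lower bound on the number of projections (Theorem 4.3). The bounds in these two theorems also cover projections of higher dimension, and hence the pairwise method of [11].

The paper is organized as follows. Section 2 defines the information in a design. Section 3 proves the Gaussian characterization. Section 4 treats delay models, and Section 5 concludes.

We use the following conventions. Throughout, we assume:

**(A)** The columns of $A$ are distinct and nonzero, and any $I-1$ of them span $\mathbb R^J$.

Thus $J\ge2$, and no link can be read off linearly from $\mathbf Y$. The multicast trees and the router network of [4] satisfy (A). The *star* is the network $Y_j=X_0+X_j$, $j=1,\dots,J$, and for $J=2$ it is the *two-leaf tree*. The law of $\mathbf Y$ is $P$, and $\|\cdot\|$ is the norm of $L^2(P)$. A *ridge function* is a function $y\mapsto g(\beta^Ty)$. We write $\Delta_vG(y)=G(y+v)-G(y)$. Positive constants $c,C$ may change from line to line.

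## 2. Information in a set of projections

A *design* $B=(B_1,\dots,B_K)$ is a list of $J\times d$ matrices. Let $\mathcal R(B)$ be the space of functions

$$G(y)=\sum_{k=1}^K g_k(B_k^Ty),\qquad g_k\text{ bounded and Borel}.$$

Its closure in $L^2(P)$ contains all such sums with square integrable terms.

Consider a regular one-parameter model through $P$, with score $s$ and Fisher information $\mathcal I_F=\|s\|^2$. Define

$$\mathcal I(B)=\sup_{G\in\mathcal R(B)}\frac{(E[Gs])^2}{\|G\|^2},\qquad \mathcal I_{K,d}=\sup_B\mathcal I(B),$$

where the second supremum is over all designs of $K$ projections of dimension $d$. Equivalently,

$$\mathcal I_F-\mathcal I_{K,d}=\inf_B\ \inf_{G\in\mathcal R(B)}\|s-G\|^2. \tag{3}$$

The influence function $G$ of a regular asymptotically linear estimator satisfies $E[Gs]=1$ [2]. If $G$ lies in the closure of $\mathcal R(B)$, the asymptotic variance is therefore at least $1/\mathcal I(B)$, and the efficiency is at most $\mathcal I_{K,d}/\mathcal I_F$. This applies to the likelihood and characteristic function estimators of [4, 11], and to their reweighted versions, whenever the usual first-order expansions hold. In a model with several parameters, such an estimator can be efficient for the whole parameter vector only if every score lies in the closure of $\mathcal R(B)$.

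Our submodels are exponential tilts. Given bounded functions $h=(h_1,\dots,h_I)$, multiply the law of $X_i$ by $e^{\theta h_i}$ and renormalize. The score for $\mathbf Y$ at $\theta=0$ is

$$s=F_h-EF_h,\qquad F_h(y)=\sum_iE[h_i(X_i)\mid\mathbf Y=y].$$

Since $\mathcal R(B)$ contains the constants, we may replace $s$ by $F_h$ in (3).

**Remark.** Some restriction on estimators is unavoidable. Take $J+1$ directions in general position, so that $\sum c_k\beta_k=0$ with all $c_k\ne0$. If $\mathbf Y$ has a density, then almost surely $\sum c_k\beta_k^T\mathbf Y_{n_k}=0$ only when all the sample indices $n_k$ agree. A matching search thus recovers the joint sample from the unordered projected samples, but this amounts to using the joint distribution.

## 3. Efficient designs and the Gaussian tomography model

In this section $d=1$, and we assume:

**(D)** Each $X_i$ has a positive $C^1$ density $f_i$ on $\mathbb R$, with $f_i$ and $f_i'$ bounded.

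Let $p$ be the density of $\mathbf Y$, and $q_i$ that of $\mathbf Y-a_iX_i$. By (A), each is the convolution of a probability measure with the density generated by $J$ linearly independent links. Hence they are positive, $C^1$ and Lipschitz. Being integrable, they vanish at infinity.

Let $\mathcal H=C_0(\mathbb R)^I$ with the supremum norm. For $h\in\mathcal H$, the function $F_h$ is bounded and continuous.

### 3.1. Two lemmas on ridge functions

The first lemma handles limits of designs, including limits in which directions merge. It combines the difference criterion for ridge sums [6] with an averaging argument of the kind used for periodic decompositions [10].

**Lemma 3.1.** *Let $F$ be bounded and continuous. Suppose that $\|G_n-F\|\to0$, where $G_n\in\mathcal R(\beta_{1n},\dots,\beta_{Kn})$ and the unit vectors $\beta_{kn}$ converge to $\beta_k$. Then $F$ agrees almost everywhere with an element of $\mathcal R(\beta_1,\dots,\beta_K)$.*

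*Proof.* Given $v_k\perp\beta_k$, choose $v_{kn}\perp\beta_{kn}$ converging to $v_k$. Then $\Delta_{v_{1n}}\cdots\Delta_{v_{Kn}}G_n=0$. Since $p$ is positive and continuous, $G_n\to F$ locally in $L^2(dy)$. Thus

$$\Delta_{v_1}\cdots\Delta_{v_K}F=0\quad\text{a.e., for all }v_k\perp\beta_k. \tag{4}$$

We show by induction on $K$ that every $F\in L^\infty$ satisfying (4) has the required form. The case $K=0$ says that $F=0$.

Average $F(\cdot+v)$ over the ball of radius $n$ in $\beta_K^\perp$, and let $\bar F$ be a weak-star limit point of these averages. It is invariant under translations in $\beta_K^\perp$, so it is a bounded ridge function. By (4), the function $\Delta_{v_1}\cdots\Delta_{v_{K-1}}F$ has the same invariance, so averaging leaves it unchanged. Hence $F-\bar F$ satisfies (4) with the first $K-1$ directions. □

The second lemma says that multiplying a ridge sum by a fixed function rarely gives another ridge sum. The compactness argument is of a type familiar from the study of sum spaces [2, 12].

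**Lemma 3.2.** *Let $\beta_1,\dots,\beta_K$ be pairwise nonparallel unit vectors spanning $\mathbb R^J$. Let $w$ be $C^1$ near $y_0$, and let $S$ be a set of indices such that $\nabla w(y_0)\notin\mathbb R\beta_k$ for $k\in S$. Put*

$$\Lambda_k=(\beta_k^Ty_0-r,\ \beta_k^Ty_0+r),\qquad U=\{y:\beta_k^Ty\in\Lambda_k\text{ for all }k\}.$$

*For all small $r>0$, the solutions $u_k,g_k\in L^2(\Lambda_k)$ of*

$$\sum_{k=1}^Ku_k(\beta_k^Ty)+w(y)\sum_{k\in S}g_k(\beta_k^Ty)=0\quad\text{a.e. on }U \tag{5}$$

*form a finite-dimensional space.*

*Proof.* Take $y_0=0$, and set $g_k=0$ for $k\notin S$. Write $T_k(y)=u_k(\beta_k^Ty)+w(y)g_k(\beta_k^Ty)$.

The set $U$ has diameter $O(r)$. Put $\kappa=1-\max_{k\ne l}|\beta_k^T\beta_l|>0$. For $|t|<r$, the section $U\cap\{\beta_k^Ty=t\}$ contains the $(J-1)$-dimensional disc with center $t\beta_k$ and radius $\kappa r$.

If $k\in S$ and $r$ is small, then $w$ is nonconstant on each of these discs, including those with $t=\pm r$. By compactness, the Gram matrices of $(1,w)$ on the discs are uniformly positive definite. Thus, for every $k$,

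$$\int_UT_k^2\,dy\ge c\int_{\Lambda_k}(u_k^2+g_k^2)\,dt.$$

For $k\ne l$, the image of Lebesgue measure on $U$ under $y\mapsto(\beta_k^Ty,\beta_l^Ty)$ has a bounded density. So $\int_UT_kT_l$ is a bilinear form with bounded kernel on $\Lambda_k\times\Lambda_l$, and it is given by a compact operator.

An infinite-dimensional solution space would contain an orthonormal sequence, which converges weakly to zero. Along it the cross terms would tend to zero, giving $0=\int_U(\sum T_k)^2\ge c-o(1)$. This is impossible. □

### 3.2. Characterization of the Gaussian model

Translating a perturbation of one link multiplies $F_h$ by a likelihood ratio, up to a translation of its argument. This observation lets us turn efficiency into independence.

**Lemma 3.3.** *Let $B=(\beta_1,\dots,\beta_K)$ be as in Lemma 3.2, and suppose that $F_h\in\mathcal R(B)$, up to null sets, for all $h\in\mathcal H$. Then for each $i$ there is $b_i\in B$ such that $b_i^T\mathbf Y$ is independent of $\gamma^T\mathbf Y$ for every $\gamma\perp a_i$.*

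*Proof.* Write $a=a_i$ and $q=q_i$. For $\phi\in C_c^\infty(\mathbb R)$, put

$$F^\phi(y)=\frac1{p(y)}\int\phi(x)q(y-xa)\,dx.$$

This is $F_h$ with $h_i=\phi/f_i$ and all other components zero. For $x\in\mathbb R$, put $w_x(y)=p(y)/p(y+xa)$. A change of variable gives

$$w_x(y)F^\phi(y)=F^{\phi(\cdot-x)}(y+xa).$$

Hence both $F^\phi$ and $w_xF^\phi$ belong to $\mathcal R(B)$.

Write $F^\phi=\sum_kg_k^\phi(\beta_k^Ty)$. By choosing the decomposition on a basis, we may take $g_k^\phi\in L^\infty$ to be linear in $\phi$. Let $E_k$ be the set of $t\in\mathbb R$ such that the functions $g_k^\phi$ span an infinite-dimensional space on every open interval containing $t$. This set is closed.

*Step 1: some $E_k$ contains an interval.* Suppose that some $y_0$ has $\beta_k^Ty_0\notin E_k$ for all $k$. Then the continuous functions $pF^\phi$ span a finite-dimensional space near $y_0$. Put $u(t)=q(y_0+ta)$. Restricting to the line $y_0+ta$, we see that the smooth functions $\phi*u$ span a finite-dimensional space near $t=0$. So there is a nontrivial relation

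$$\sum_{n=0}^Nc_n(\phi*u)^{(n)}(0)=0\quad\text{for all }\phi.$$

Translating $\phi$ shows that $\phi*u$ satisfies this differential equation on all of $\mathbb R$. It is then an exponential polynomial tending to zero at both $\pm\infty$, so it vanishes. This is false for nonzero $\phi\ge0$.

The finitely many closed sets $\{y:\beta_k^Ty\in E_k\}$ therefore cover $\mathbb R^J$, and one of them has an interior point. After relabeling, $E_1$ contains an open interval $\Lambda$.

*Step 2: $\nabla w_x\in\mathbb R\beta_1$ on the slab $\{\beta_1^Ty\in\Lambda\}$, for every $x$.* Otherwise, for some $w=w_x$, there is a nonempty open subset $O$ of the slab on which $\nabla w\notin\mathbb R\beta_1$. Shrink $O$ once for each other index. We obtain a set $S\ni1$ such that, throughout $O$, we have $\nabla w\notin\mathbb R\beta_k$ for $k\in S$ and $\nabla w\in\mathbb R\beta_k$ for $k\notin S$.

Take $y_0\in O$ and $U\subset O$ as in Lemma 3.2. For $k\notin S$, the function $w$ depends only on $\beta_k^Ty$ on the convex set $U$. Subtracting a ridge decomposition of $wF^\phi$ from $w\sum_kg_k^\phi$ therefore gives a solution of (5) with $g_k=g_k^\phi$ for $k\in S$. By Lemma 3.2, the functions $g_1^\phi$ span a finite-dimensional space near $\beta_1^Ty_0$. This contradicts $\beta_1^Ty_0\in E_1$.

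*Step 3: factorization.* Fix $t\in\Lambda$, and let $H=\{\beta_1^Ty=t\}$. Each $w_x$ is constant on $H$, so there is a function $\rho$ with

$$p(y+xa)=p(y)\rho(x),\qquad y\in H,\ x\in\mathbb R. \tag{6}$$

If $\beta_1^Ta=0$, then $y+xa\in H$, and so $\rho(x)\rho(-x)=1$. This is impossible because $p$ vanishes at infinity. Hence $(y,x)\mapsto y+xa$ is an affine bijection from $H\times\mathbb R$ onto $\mathbb R^J$. By (6), the two corresponding coordinates of $\mathbf Y$ are independent. The variable $\beta_1^T\mathbf Y$ is a function of the second coordinate, and $\gamma^T\mathbf Y$ is a function of the first when $\gamma\perp a$. □

**Theorem 3.1.** *Assume (A) and (D).*

*(a) If some link is not Gaussian, then for every $h$ in a dense $G_\delta$ subset of $\mathcal H$, we have $\mathcal I_{K,1}<\mathcal I_F$ for all $K$.*

*(b) If all links are Gaussian, then a finite design $B$ of one-dimensional projections has $\mathcal I(B)=\mathcal I_F$ for all $h\in\mathcal H$ if and only if it contains all the directions (2).*

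*Proof.* Suppose first that one design $B$ has $\mathcal I(B)=\mathcal I_F$ for all $h$. We show that all links are Gaussian and that $B$ contains (2).

Remove repeated directions. If necessary, add directions so that $B$ spans $\mathbb R^J$, avoiding those in (2) when $\Sigma$ exists. Lemmas 3.1 and 3.3 provide directions $b_i\in B$.

The Darmois–Skitovich theorem [8] states that if two linear forms in independent variables are independent, then every variable appearing in both is Gaussian. For $j\ne i$, there is $\gamma\perp a_i$ with $\gamma^Ta_j\ne0$. Therefore

$$j\ne i,\quad b_i^Ta_j\ne0\quad\Longrightarrow\quad X_j\text{ is Gaussian}. \tag{7}$$

Let $\Sigma_0=\sum\operatorname{var}(X_j)a_ja_j^T$, summed over the Gaussian links. For $\gamma\perp a_i$, the forms $b_i^T\mathbf Y$ and $\gamma^T\mathbf Y$ share only Gaussian links. In the factorization of their joint characteristic function, the non-Gaussian factors cancel near the origin, leaving $\gamma^T\Sigma_0b_i=0$. Thus $\Sigma_0b_i=\lambda_ia_i$ for some $\lambda_i$. By (A), we have $b_i^Ta_j\ne0$ for some $j\ne i$. Then (7) gives $b_i^T\Sigma_0b_i>0$, so $\lambda_i\ne0$.

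If $X_j$ were not Gaussian, then (7) would give, for all $i\ne j$,

$$\lambda_i\,b_j^Ta_i=b_j^T\Sigma_0b_i=\lambda_j\,b_i^Ta_j=0.$$

This contradicts (A). So all links are Gaussian, $\Sigma_0=\Sigma$, and $b_i\propto\Sigma^{-1}a_i$. In particular, the condition in (b) is necessary.

Conversely, for Gaussian links the conditional law of $X_i$ given $\mathbf Y$ depends only on $a_i^T\Sigma^{-1}\mathbf Y$. So every $F_h$ is a ridge sum in the directions (2). This proves (b).

For (a), let $\mathcal E_K=\{h:\mathcal I_{K,1}=\mathcal I_F\}$. It is closed by (3). By Lemma 3.1 and compactness of the sphere, it consists of those $h$ for which $F_h$ is a sum of $K$ bounded ridge functions. By Baire's theorem, it suffices to show that each $\mathcal E_K$ has empty interior.

Suppose that $\mathcal E_K$ contains a ball. Taking differences and rescaling, every $F_h$ is a sum of $2K$ bounded ridge functions. In such a sum, merge parallel terms, and let $D(h)$ be the set of directions whose term is nonconstant. This set does not depend on the decomposition. Indeed, it consists of the lines through the origin that meet the support of the Fourier transform $\widehat{F_h}$ away from the origin.

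For each direction $\beta$, the set $\{h:\beta\notin D(h)\}$ is a linear subspace. Hence

$$D(h_0+th)=D(h_0)\cup D(h)\quad\text{for all but finitely many }t.$$

Choose $h_0$ to maximize $|D(h_0)|\le2K$. Then $D(h)\subset D(h_0)$ for every $h$, so a single finite design is efficient for all $h$. By the first part of the proof, all links are Gaussian, contrary to assumption. □

**Remark.** The design in (a) may be tailored to the submodel and to the true distribution. However, the conclusion does not extend to every non-Gaussian parametric model. We have

$$\int\operatorname{sech}x\,\operatorname{sech}(y_1-x)\operatorname{sech}(y_2-x)\,dx=\frac\pi2\operatorname{sech}\frac{y_1}2\operatorname{sech}\frac{y_2}2\operatorname{sech}\frac{y_1-y_2}2.$$

This is an elementary star–triangle relation (compare [1]). To check it, shift the contour by $\mathrm i\pi$. The residues give $\pi\sum\sinh t_k/\prod\sinh t_k$, where $(t_1,t_2,t_3)=(-y_1,y_1-y_2,y_2)$. Since $\sum t_k=0$, we have $\sum\sinh t_k=4\prod\sinh(t_k/2)$, and the formula follows.

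Thus, on the two-leaf tree with hyperbolic secant links of a common unknown scale, the log-likelihood is a sum of functions of $Y_1$, $Y_2$ and $Y_1-Y_2$. These three projections retain all the information on the scale.

## 4. Lower bounds for delay tomography models

Fix a link $i$ and a threshold $m$. The *tail submodel* takes $h_i=1_{(m,\infty)}$ and $h_j=0$ for $j\ne i$. Up to a shift, its parameter is the log-odds of $\varepsilon=\Pr(X_i>m)$. Its score is $s=F-\varepsilon$, where $F=\Pr(X_i>m\mid\mathbf Y)$. Thus

$$E[Gs]=E[G(\mathbf Y);X_i>m]-\varepsilon EG,\qquad \mathcal I_F\le\varepsilon. \tag{8}$$

### 4.1. An extrapolation inequality

On the two-leaf tree, a large delay on the shared link puts $\mathbf Y$ near the diagonal. A large delay on a leaf puts it near an axis. Every line through a point of the positive quadrant meets one of the two positive half-axes, so a ridge function cannot be large only near the diagonal. The next lemma extends this observation to sums, uniformly over the directions and the sizes of the individual terms.

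For a random vector $W$, put $N_G(z)=E|G(W+z)|$.

**Lemma 4.1.** *Let $D\subset\mathbb R^J$ be convex, with diameter at most $R>0$. Let $\Gamma\subset D$ satisfy $B_k^T\Gamma=B_k^TD$ for $k=1,\dots,K$. Let $\Gamma_\rho$ be the closed $\rho$-neighborhood of $\Gamma$ in the affine hull of $D$. Then for $G\in\mathcal R(B)$ and $\rho>0$,*

$$\sup_DN_G\le(3+2KR/\rho)^{K-1}\sup_{\Gamma_\rho}N_G.$$

*Proof.* Put $\delta=\rho/K$ and $n=\lceil R/\delta\rceil$. We show by induction on $k$ that

$$\sup_DN_G\le(2n+1)^{k-1}\sup_{\Gamma_{(k-1)\delta}}N_G\quad\text{for }G\in\mathcal R(B_1,\dots,B_k).$$

Given $y\in D$, choose $z\in\Gamma$ with $B_k^Tz=B_k^Ty$. If $k=1$, then $N_G(y)=N_G(z)$.

If $k>1$, put $v=(y-z)/n$. Then $|v|\le\delta$ and $\Delta_vG\in\mathcal R(B_1,\dots,B_{k-1})$. Telescoping gives

$$N_G(y)\le N_G(z)+\sum_{l=0}^{n-1}N_{\Delta_vG}(z+lv).$$

The points $z+lv$ lie in $D$. Apply the induction hypothesis to $\Delta_vG$, and use $N_{\Delta_vG}(z')\le N_G(z')+N_G(z'+v)$. The resulting factor is $1+2n(2n+1)^{k-2}\le(2n+1)^{k-1}$. □

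The hypothesis on $\Gamma$ holds for every design in the following two cases.

(i) $d=1$, the set $\Gamma$ is connected, and $D$ is its convex hull. This is the intermediate value theorem.

(ii) $D=\{z_0+\sum_{j\in S}\xi_ja_j:\xi_j\ge0,\ \sum\xi_j\le R'\}$, and $\Gamma$ is the subset with at most $d$ nonzero $\xi_j$. To see this, minimize $\sum\xi_j$ over all $\xi\ge0$ with a given value of $B_k^T\sum\xi_ja_j$. This linear program has $d$ equality constraints, so it has an optimal solution with at most $d$ nonzero entries.

### 4.2. Nonnegative link delays

**Theorem 4.1.** *Assume (A). Suppose that each $X_j\ge0$, and that its law dominates a positive multiple of Lebesgue measure on each compact subset of $(0,\infty)$. Atoms are allowed. Then there is a link $i$ whose tail submodel has $\mathcal I_{K,1}<\mathcal I_F$ for all $m>0$ and all $K$. For the root link of a multicast tree, we even have $\mathcal I_{K,J-1}<\mathcal I_F$ for all $m>0$ and all $K$.*

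*Proof.* Let $\mathcal C$ be the closed cone generated by the columns, and let $\Omega=A(0,\infty)^I$ be its interior. Then $P$ dominates a positive multiple of Lebesgue measure on each compact subset of $\Omega$. The law of $\mathbf Y$ on the event $\{X_i>m\}$ does the same on $ma_i+\Omega$, and it is carried by $ma_i+\mathcal C$. Hence, Lebesgue almost everywhere,

$$F>0\text{ on }ma_i+\Omega,\qquad F=0\text{ on }V=\Omega\setminus(ma_i+\mathcal C).$$

Suppose that we have a pair $(D,\Gamma)$ of type (i) or (ii), with $\Gamma\subset V$ compact, and a point $y^*\in D\cap(ma_i+\Omega)$. Let $W$ be uniform on the ball of radius $\rho$, where $\rho$ is small. For $z\in\Gamma_\rho$, we have $N_G(z)=N_{G-F}(z)\le C\|G-F\|$. Likewise $N_{G-F}(y^*)\le C\|G-F\|$. Lemma 4.1 gives

$$0<N_F(y^*)\le N_{G-F}(y^*)+N_G(y^*)\le C_K\|G-F\|,$$

with $C_K$ independent of the design. By (3), it remains to construct such pairs.

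Choose $i$ so that the extreme columns of $\mathcal C$ other than $a_i$ span $\mathbb R^J$. If some column is not extreme, that column will do. Otherwise any column will do, by (A). Let $S$ index these other extreme columns, and put $b=\sum_{j\in S}a_j\in\Omega$. Choose $0<m''<m'<m$ with $m''a_i+b\in ma_i+\Omega$, and let

$$\Gamma'=[0,m']a_i\ \cup\ \bigcup_{j\in S}[0,R']a_j.$$

This set is compact and connected. It misses $ma_i+\mathcal C$, because $\mathcal C$ is pointed and the $a_j$, $j\in S$, are extreme. For large $R'$, its convex hull contains $m''a_i+b$. For small $\delta>0$, the set $\Gamma=\Gamma'+\delta b$ gives a pair of type (i).

For the root of a tree, $\mathcal C$ is the positive orthant and $a_i=(1,\dots,1)^T$. Use type (ii), with $S$ the leaf links, $d=J-1$, $z_0=ma_i/2$ and $R'=Jm$. Take $y^*=3ma_i/2$. □

**Remark.** The assumptions hold for the M/M/1 delays of [4]. They also hold for the piecewise uniform model with exponential tail used there, when all weights are positive. If $m$ is a bin endpoint, the tail submodel lies inside that model. So on the four-leaf tree, no finite set of projections of dimension at most three is efficient for the mixture weights.

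### 4.3. Exact exponents for lognormal link delays

Suppose that $\log X_j\sim\mathcal N(0,1/\tau_j)$ with $\tau_j>0$, and put $L=(\log m)^2/2$. For each fixed $c>0$,

$$\Pr(X_j>cm)=e^{-\tau_jL+o(L)}\quad\text{as }m\to\infty.$$

We can thus regard $\tau_j$ as the cost of a large delay on link $j$.

Call $S$ a *cover* of link $i$ if $S=\{i\}$, or if $i\notin S$ and $a_i=\sum_{j\in S}c_ja_j$ with all $c_j>0$. Large delays on a cover can imitate a large delay on link $i$. Let $t_d$ be the minimum, over covers $S$, of the sum of the $d$ largest $\tau_j$ with $j\in S$. If $|S|\le d$, all of them are summed. In particular,

$$t_1=\min_S\max_{j\in S}\tau_j,\qquad t_\infty=\min_S\sum_{j\in S}\tau_j\le\tau_i.$$

**Theorem 4.2.** *Fix $A$, the $\tau_j$, the link $i$ and the dimension $d$. In the tail submodel, let $m\to\infty$ with $1\le K=o(\log m)$. Then*

$$\mathcal I_F=e^{-(2\tau_i-t_\infty)L+o(L)},\qquad \mathcal I_{K,d}\le e^{-(2\tau_i-t_d)L+o(L)}.$$

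*For $d=1$, the second exponent is attained by a single projection. Consequently*

$$\mathcal I_{K,1}/\mathcal I_F=\varepsilon^{(t_\infty-t_1)/\tau_i+o(1)}. \tag{9}$$

*Proof. Upper bounds.* If the minimizing cover is $\{i\}$, use (8). Otherwise let $S\not\ni i$ be a minimizing cover. Put $W=Za_i+\sum_{j\ne i}a_jX_j$, with $Z$ independent and uniform on $[1,2]$. Each lognormal density $f_j$ decreases on $[1,\infty)$. Hence

$$E[|G(\mathbf Y)|;X_i>m]\le\sum_{x=m,m+1,\dots}f_i(x)\,N_G((x-1)a_i). \tag{10}$$

For $\xi\ge1$, splitting the integral at $u=\xi$ gives

$$\int_0^\infty\frac{f_j(u)^2}{f_j(u+\xi)}\,du\le\frac{\int f_j^2}{f_j(2\xi)}+\int_1^\infty\frac{f_j(u)^2}{f_j(2u)}\,du\le\frac C{f_j(2\xi)}.$$

Now $W+\sum_{j\in S}\xi_ja_j=A\mathbf X'$, where $\mathbf X'$ is obtained from $\mathbf X$ by replacing $X_i$ with $Z$ and adding $\xi_j$ to $X_j$ for $j\in S$. Apply the Cauchy–Schwarz inequality with the likelihood ratio of $\mathbf X'$ to $\mathbf X$. For every bounded $G$ and all $\xi_j\ge1$, this gives

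$$N_G\Big(\sum_{j\in S}\xi_ja_j\Big)^2\le C\|G\|^2\prod_{j\in S}\frac1{f_j(2\xi_j)}. \tag{11}$$

Fix $x\ge m$ and put $\ell=\log x$. Use type (ii), with $z_0=2\sum_{j\in S}a_j$ and $R'=x\sum_{j\in S}c_j$. For large $m$, the set $D$ contains $(x-1)a_i$, and its diameter is at most $Cx$.

Choose $\rho>0$, depending only on $A$, so that every vector of length at most $\rho$ in the span of $\{a_j:j\in S\}$ is a combination of these columns with coefficients in $[-1,1]$. Every point of $\Gamma_\rho$ then has the form $\sum\xi_ja_j$, where $1\le\xi_j\le Cx$ and at most $d$ coefficients exceed $3$. By (11),

$$\sup_{\Gamma_\rho}N_G\le\|G\|\exp(t_d\ell^2/4+C\ell).$$

For $G\in\mathcal R(B)$, Lemma 4.1 costs a further factor $(CKx)^K\le e^{CK\ell}$. Since $f_i(x)\le Ce^{-\tau_i\ell^2/2}$, the term of (10) at $x$ is at most

$$\|G\|\exp\{-(2\tau_i-t_d)\ell^2/4+CK\ell\}\le\|G\|\,x^{-2}e^{-(2\tau_i-t_d)L/2+o(L)}.$$

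This is uniform in $x\ge m$ and in the design, because $2\tau_i-t_d>0$ and $K=o(\log m)$. Sum over $x$, and use (8) together with $|\varepsilon EG|\le\varepsilon\|G\|$. This proves the bound on $\mathcal I_{K,d}$.

For $\mathcal I_F$, let $G$ be any bounded function, and insert (11) directly into (10) with $\xi_j=c_j(x-1)$. The same calculation gives the bound with $t_\infty$.

*Lower bounds.* Suppose that sets $Q=Q_m$ satisfy, for some $t>0$,

$$\Pr(\mathbf Y\in Q\mid X_i>m)\to1,\qquad P(Q)\le e^{-tL+o(L)}. \tag{12}$$

By (8), the function $G=1_Q$ then has $(E[Gs])^2/\|G\|^2\ge e^{-(2\tau_i-t)L+o(L)}$.

The set $T=\{j:\tau_j<t_1\}$ contains no cover, so $a_i$ lies outside the cone generated by its columns. By separation, there is $\beta$ with $\beta^Ta_i=1$ and $\beta^Ta_j\le0$ for $j\in T$. Let $Q=\{\beta^Ty>m/2\}$. The first condition in (12) is clear. Also, $\mathbf Y\in Q$ forces $X_j>cm$ for some $j\notin T$. So (12) holds with $t=t_1$, and $1_Q$ is a ridge function.

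For $\mathcal I_F$, let $Q$ be the set of points within $\delta m$ of the ray $[m,\infty)a_i$. Again the first condition is clear. If $\mathbf Y\in Q$, then $a_i$ is within $C\delta$ of the cone generated by $\{a_j:X_j>\delta m\}$. There are only finitely many such cones, and they are closed. So for small fixed $\delta$, the set $\{j:X_j>\delta m\}$ contains a cover. Independence and a union bound give (12) with $t=t_\infty$. □

**Example.** Take the star with $\tau_0=J$ for the shared link and $\tau_j=1$ for the leaves. For the shared link, fixed $K$ and $d\le J$,

$$\mathcal I_F=\varepsilon^{1+o(1)},\qquad \mathcal I_{K,d}=\varepsilon^{2-d/J+o(1)}.$$

The lower bound for general $d$ follows from (12) with $Q=\{y_1,\dots,y_d>m\}$. Thus, for $d<J$, no fixed number of $d$-dimensional projections matches the exponent of one $(d+1)$-dimensional projection. On the two-leaf tree, the efficiency of one-dimensional projections is $\varepsilon^{1/2+o(1)}$.

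This is the worst case of (9). By Carathéodory's theorem, every cover contains a cover with at most $J$ links. So $t_\infty\le Jt_1$, and the exponent in (9) never exceeds $1-1/J$.

**Remark.** The range $K=o(\log m)$ cannot be enlarged to $O(\log m)$. In the example with $J=2$, put $n=\lceil(\log m)/2\rceil$ and

$$G(y)=\chi\Big(\frac{y_1+y_2}m\Big)\Big(\frac{4y_1y_2}{(y_1+y_2)^2}\Big)^n.$$

Here $0\le\chi\le1$ is smooth, equals one on $[2,5]$, and vanishes outside $[1,6]$. Then $E[G\mid X_0>m]\to1$. Since $EY_2^{2n}\le4^ne^{2n^2}$,

$$\|G\|^2\le\Pr(X_0>m/4)+2\Pr(X_1>m/4)\,E(4Y_2/m)^{2n}\le e^{-2L+o(L)}.$$

So $G$ carries information $\varepsilon^{1+o(1)}$.

Moreover, $G=\sum_{j\le2n}y_2^jg_j(y_1+y_2)$ with $g_j\in C_c^\infty$. If $\tilde g_j^{(j)}=g_j$, the $j$th term is the $j$th derivative of $\tilde g_j(y_1+y_2+ty_2)$ at $t=0$. By dominated convergence of difference quotients, $G$ is an $L^2(P)$ limit of ridge sums in $2n+1$ directions.

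### 4.4. An exponential lower bound on the number of projections

With polynomial tails, far more projections can be needed. Consider the star in which $X_1,\dots,X_J$ are standard Cauchy, with density $f$. These variables take both signs, so they model jitter or measurement error rather than queuing delay. The shared link equals $M$ with probability $\varepsilon$ and is zero otherwise. The parameter is again the log-odds of $\varepsilon$.

The proof uses the band-limited weight technique that Eldan and Shamir [7] introduced for shallow neural networks.

**Theorem 4.3.** *There are absolute constants $C_1,C_2\ge1$ with the following property. Let $1\le d<J$, $M\ge2C_1$ and $\varepsilon=(C_1/M)^{2J}$. Then in the model above, $\mathcal I_F\ge\varepsilon/16$, and for every $K$,*

$$\frac{\mathcal I_{K,d}}{\mathcal I_F}\le K\,C_2^J\Big(\frac{d+1}M\Big)^{J-d}.$$

*Proof.* Let $P_0$ and $P_1$ be the laws of $\mathbf Y$ given $X_0=0$ and $X_0=M$. Then

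$$E[Gs]=\varepsilon(1-\varepsilon)\Big(\int G\,dP_1-\int G\,dP_0\Big). \tag{13}$$

Let $Q=\{\sum_j|y_j-M|^{1/2}\le3J\}$. Since $E|X_1|^{1/2}=\sqrt2$, Markov's inequality gives $P_1(Q)\ge1/2$. Also $f(x)\le C(1+|x-M|^2)/M^2$. Thus, for a suitable $C_1$,

$$P_0(Q)\le\Big(e^3\int f(x)e^{-|x-M|^{1/2}}dx\Big)^J\le(C_1/M)^{2J}=\varepsilon\le\frac1{16}.$$

So $P(Q)\le2\varepsilon$, and taking $G=1_Q$ in (13) gives $\mathcal I_F\ge\varepsilon/16$.

For the upper bound, put

$$\psi(x)=\frac1M\int_0^1e^{t(\mathrm ix/M-1)}dt=\frac{1-e^{\mathrm ix/M-1}}{M-\mathrm ix},\qquad \Psi(y)=\prod_{j=1}^J\psi(y_j).$$

The Fourier transform of $\psi$ is supported in $[0,1/M]$. Also $|\psi(x)|^2$ is within absolute constant factors of $1/(M^2+x^2)$. Since $P\ge P_0/2$,

$$\int|G\Psi|^2dy\le C^J\|G\|^2.$$

We may assume that each $B_k$ has rank $d$. Let $V_k$ be its column space. The Fourier transform of $g_k(B_k^Ty)$ is supported in $V_k$. So for $G\in\mathcal R(B)$, that of $G\Psi$ is supported in the union of the sets $T_k=V_k+[0,1/M]^J$.

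Let $\eta(x)=f(x-M)/\psi(x)$. Then $\int G\,dP_1=\int G\Psi\prod_j\eta(y_j)\,dy$. With the unitary Fourier transform, Plancherel's theorem gives

$$\Big|\int G\,dP_1\Big|^2\le C^J\|G\|^2\sum_{k=1}^K\int_{-T_k}\prod_{j=1}^J|\hat\eta(t_j)|^2dt. \tag{14}$$

We have $|\eta(M+u)|\le C(M+|u|)/(1+u^2)$, so $\int|\hat\eta|^2\le CM^2$. The part of $\eta$ with $|u|\le M$ has $L^1$ norm at most $CM$. The remaining part has squared $L^2$ norm at most $C/M$. Hence

$$\int_\Lambda|\hat\eta|^2\le CM\quad\text{for every interval $\Lambda$ of length }1/M.$$

Choose $d$ rows of $B_k$ whose determinant has the largest absolute value. By Cramer's rule, every other coordinate on $V_k$ is a combination of these $d$ coordinates with coefficients in $[-1,1]$. Once these coordinates of $t\in-T_k$ are fixed, each remaining coordinate is therefore confined to an interval of length $(d+1)/M$. So each integral on the right of (14) is at most

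$$(CM^2)^d\,\{C(d+1)M\}^{J-d}.$$

Finally, $|\int G\,dP_0|^2\le2\|G\|^2$. By (13) and (14),

$$\mathcal I_{K,d}\le\varepsilon^2K\,C^JM^{J+d}(d+1)^{J-d}.$$

Divide by $\varepsilon/16$ and substitute the value of $\varepsilon$. □

**Remark.** Observing $X_0$ directly gives information $\varepsilon(1-\varepsilon)$, so the joint measurement retains a constant fraction of it. For fixed $d$ and a sufficiently large constant $M$, however, $K$ projections have efficiency at most $K2^{-J}$ for all $J>d$. The network has only $J+1$ links, and $J+1$ projections would suffice if they were Gaussian. On the two-leaf tree, letting $M$ grow shows that efficiency $1/2$ requires $K\ge c\,\varepsilon^{-1/4}$.

## 5. Conclusion and future work

Under (A) and (D), the correlation rule of Chen and Cao retains all the information in every tilted submodel at a Gaussian law. At any other law, no finite design of one-dimensional projections does so in a generic submodel. For rare congestion with lognormal delays or Cauchy noise, the loss can be nearly total. In the Cauchy example, avoiding it requires exponentially many projections.

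These are bounds on local asymptotic variance for the estimators described in Section 2. They do not exclude high efficiency for other parameters, such as moments of light-tailed links. Two questions remain open here. One is to quantify the gap in Theorem 3.1 in terms of the distance from normality. The other is to classify the exceptional parametric models, such as the hyperbolic secant scale family, that admit an efficient finite design.

## References

[1] Bazhanov, V. V., Mangazeev, V. V. and Sergeev, S. M. (2007). Faddeev–Volkov solution of the Yang–Baxter equation and discrete conformal symmetry. *Nuclear Phys. B* **784** 234–258.

[2] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins Univ. Press.

[3] Castro, R., Coates, M., Liang, G., Nowak, R. and Yu, B. (2004). Network tomography: recent developments. *Statist. Sci.* **19** 499–517.

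[4] Chen, A. and Cao, J. (2007). Network tomography based on 1-D projections. *IMS Lecture Notes Monogr. Ser.* **54** 45–61. arXiv:0705.4476.

[5] Chen, A., Cao, J. and Bu, T. (2007). Network tomography: identifiability and Fourier domain estimation. arXiv:0712.3618.

[6] Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* **5** 175–191.

[7] Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *Proc. 29th Conference on Learning Theory* 907–940.

[8] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

[9] Kenne Pagui, E. C., Salvan, A. and Sartori, N. (2015). On full efficiency of the maximum composite likelihood estimator. *Statist. Probab. Lett.* **97** 120–124.

[10] Laczkovich, M. and Révész, Sz. Gy. (1990). Decompositions into the sum of periodic functions belonging to a given Banach space. *Acta Math. Hungar.* **55** 353–363.

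[11] Liang, G. and Yu, B. (2003). Maximum pseudo likelihood estimation in network tomography. *IEEE Trans. Signal Process.* **51** 2043–2053.

[12] Petersen, B. E., Smith, K. T. and Solmon, D. C. (1979). Sums of plane waves, and the range of the Radon transform. *Math. Ann.* **243** 153–161.

[13] Vandermeulen, R. A. (2026). The silhouette operator: identifiability of low-rank measures from one-dimensional projections. arXiv:2610.09687.

[14] Vardi, Y. (1996). Network tomography: estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.* **91** 365–377.
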